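\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\done}{\hfill$\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\title{\Large\bf A short proof of efficiency and triple robustness for
principal stratification with U-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal generalized causal effect compares the treated outcome of one
unit with the control outcome of another unit from the same principal
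stratum. \citet{CL24} found its efficient influence function under
monotonicity and principal ignorability, and showed that the associated
U-statistics are triply robust and efficient. We derive these results from
one algebraic identity for the bias of the U-statistic kernel. By this
identity, the numerator of the estimand along a submodel is a quadratic
polynomial up to a second-order error. Its influence function is read off from
the linear coefficient, without differentiating any nuisance function. The
argument covers the three strata together, allows unbounded contrasts,
respects the restriction that monotonicity places on the observed data, and
uses no empirical process theory. It also removes the Donsker condition from
the result on cross-fitting.
\end{abstract}

\section{Introduction}

A difference in means is only one way to compare two potential outcome
distributions. For a contrast function $h$ and two independent units, one may
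instead consider $\E[h\{Y_1(1),Y_2(0)\}]$. The choice $h(u,v)=u-v$ returns the
average causal effect, while indicator contrasts give the probabilistic index
and the two components of the win ratio. \citet{Mao18} constructed doubly
robust and locally efficient U-statistics for this class.

When an intermediate variable such as compliance or survival is present, the
comparison can be made within principal strata \citep{FR02}. For the linear
contrast, under monotonicity and principal ignorability, \citet{DL17} studied
principal score weighting, and \citet{JYD22} obtained efficient influence
functions (EIFs) and triply robust estimators. \citet{CL24} extended this
theory to an arbitrary contrast, calling the estimand the \emph{principal
generalized causal effect} (PGCE). Their main theorem gives the EIF. Two
further theorems establish triple robustness and efficiency with parametric
working models, and efficiency with cross-fitting.

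As described in their article, the EIF is calculated from G\^ateaux derivatives
by the chain rule. A U-statistic kernel is then matched to it, and the
robustness of that kernel is a separate matter. The parametric analysis draws
on empirical process and U-process theory, according to the November 2024
version. The cross-fitted analysis assumes a Donsker condition and builds on
lemmas of \citet{CEINR22} and \citet{ET22}. We know of no other proof of these
theorems. We have not seen the Online Supplement of \citet{CL24}, and our
comparisons refer to this description.

This article simplifies the theory in three ways. First, we reverse the order
of the argument. We begin with the bias of the kernel, which is needed for
robustness in any case and takes one conditional expectation to compute. The
EIF follows from it, so the derivative calculation disappears. Second, one
calculation serves all three strata. Third, the only limit theorems for
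U-statistics that we need are the law of large numbers and the projection
theorem for a fixed kernel. We use no result of \citet{CL24} or \citet{JYD22}.

The kernel, its relation to the EIF, and the three theorems are due to
\citet{CL24}. Deducing pathwise differentiability from a second-order remainder
is the classical von Mises method; see \citet[\S3.2]{K22} and \citet{CKB26}.
Among results for other pairwise estimands, \citet[Lemma 1]{Mao26} has a bias
identity for transported effects that is analogous to the first of our two
terms; \citet{H26} express an EIF for win-ratio regression as a Hoeffding
projection; and \citet{CL26} and \citet{CC26} analyze cross-fitted U-statistics
without Donsker conditions for cluster-randomized trials and instrumental
variables, respectively. Our contribution is the reduction of the PGCE theory
to Lemma~\ref{lem:bias} below. All proofs are in the Supplement at the end of
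this article.

\section{Notation, estimands and assumptions}

We observe $n$ independent copies of $\calO=(X,Z,D,Y)\sim\bbP$. Here $X$
contains the covariates, $Z$ is a binary treatment, $D=D(Z)$ is a binary
intermediate variable, and $Y=Y(Z)$ is the outcome. Both $X$ and $Y$ take
values in standard Borel spaces. With $S=\{D(1),D(0)\}$, the PGCE in stratum
$s$ is
\[
\tau=\E[h\{Y_1(1),Y_2(0)\}\mid S_1=S_2=s].
\]
We fix $s=d_1d_0\in\{10,00,11\}$ and a real-valued $h$, and suppress both in
the notation. A vector contrast is treated by coordinates. Under truncation by
death, $h$ may be set to zero when an argument is undefined.

\begin{assumption}[Treatment ignorability]\label{a1}
Given $X$, the treatment $Z$ is independent of $\{D(1),D(0),Y(1),Y(0)\}$.
\end{assumption}

\begin{assumption}[Monotonicity]\label{a2}
$D(1)\ge D(0)$.
\end{assumption}

\begin{assumption}[Pairwise mean principal ignorability]\label{a3}
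The conditional mean $\E[h\{Y_1(1),Y_2(0)\}\mid S_1,S_2,X_1,X_2]$ depends on
$(S_1,S_2)$ only through $\{D_1(1),D_2(0)\}$.
\end{assumption}

These are the assumptions of \citet{CL24}. The four sets of strata pairs listed
in their third assumption are the level sets of $\{D_1(1),D_2(0)\}$.

\section{Nonparametric identification and a bias identity}

\subsection{Identification of the PGCE}

For $z=0,1$, define the functions of $X$
\[
\pi_z=\bbP(Z=z\mid X),\quad p_z=\bbP(D=1\mid Z=z,X),\quad
c_z=\bbP(Z=z,D=d_z\mid X).
\]
Let $F_z(\cdot\mid x)$ be the law of $Y$ given $(Z,D,X)=(z,d_z,x)$. The
pairwise outcome mean is
\[
\mu(x_1,x_2)=\iint h(y_1,y_2)\,F_1(\rmd y_1\mid x_1)\,F_0(\rmd y_2\mid x_2).
\]
Where $c_1(x_1)c_0(x_2)=0$, it may be given any finite value. Put
\[
\psi_{D_z}(\calO)=p_z(X)+\frac{\one(Z=z)\{D-p_z(X)\}}{\pi_z(X)}.
\]
The following table defines the principal score $e$, a function $\psi$, and two
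weights.
\begin{center}
\begin{tabular}{ccccc}
\toprule
$s$ & $e$ & $\psi$ & $w_1$ & $w_0$\\
\midrule
$10$ & $p_1-p_0$ & $\psi_{D_1}-\psi_{D_0}$ & $e/(\pi_1p_1)$ & $e/\{\pi_0(1-p_0)\}$\\
$00$ & $1-p_1$ & $1-\psi_{D_1}$ & $1/\pi_1$ & $e/\{\pi_0(1-p_0)\}$\\
$11$ & $p_0$ & $\psi_{D_0}$ & $e/(\pi_1p_1)$ & $1/\pi_0$\\
\bottomrule
\end{tabular}
\end{center}
In every row, $w_zc_z=e$, and $\psi$ results from replacing $p_z$ by
$\psi_{D_z}$ in $e$. We write $a\otimes a'$ for the product of $a$ evaluated at
unit 1 and $a'$ evaluated at unit 2, and set
\[
N=\E\{(e\otimes e)\mu\},\qquad \kappa=\E(e).
\]
The next condition ensures that these objects exist, and is in force
throughout.

\begin{condition}[Existence]\label{c1}
The denominators in row $s$ of the table are almost surely nonzero, $\kappa>0$,
and $\E[\E\{|h(Y_1,Y_2)|\mid Z_1=1,Z_2=0,X_1,X_2\}]<\infty$.
\end{condition}

Under Assumption~\ref{a1}, the last quantity is simply
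$\E|h\{Y_1(1),Y_2(0)\}|$.

\begin{lemma}[Identification]\label{lem:id}
Assumptions \ref{a1}--\ref{a3} imply that $\tau=N/\kappa^2$ and $p_1\ge p_0$.
Conversely, any observed-data law with $p_1\ge p_0$ is compatible with
Assumptions \ref{a1}--\ref{a3}.
\end{lemma}

\subsection{The kernel and its bias}

Let $W_z(\calO)=\one(Z=z,D=d_z)w_z(X)$, and define
\begin{equation}\label{eq:f}
f(\calO_1,\calO_2)=(W_1\otimes W_0)\{h(Y_1,Y_2)-\mu\}+(\psi\otimes\psi)\mu .
\end{equation}
Its symmetrization is
$g(\calO_1,\calO_2)=\{f(\calO_1,\calO_2)+f(\calO_2,\calO_1)\}/2$. For $s=10$,
this is the kernel $g_h^{10}$ displayed by \citet{CL24}, and the other two rows
give its analogues. A tilde indicates that a quantity is built from working
functions $(\wt\pi_z,\wt p_z,\wt\mu)$ in place of the true ones.

\begin{lemma}[Bias identity]\label{lem:bias}
Take any observed-data law, whether or not $p_1\ge p_0$, and any working
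functions with nonzero denominators. Let $r_z=\wt w_zc_z$ and
$q=\E(\wt\psi\mid X)$. Then
\begin{equation}\label{eq:bias}
\E(\wt f\mid X_1,X_2)-(e\otimes e)\mu
=(r_1\otimes r_0-e\otimes e)(\mu-\wt\mu)+(q\otimes q-e\otimes e)\wt\mu ,
\end{equation}
and $q-e$ is a signed sum of one or both of the products
\begin{equation}\label{eq:q}
(1-\pi_z/\wt\pi_z)(\wt p_z-p_z),\qquad z=0,1.
\end{equation}
\end{lemma}

Expression \eqref{eq:q} is the familiar bias of augmented inverse probability
weighting \citep{RRZ94}. Each term on the right of \eqref{eq:bias} therefore
contains a product of errors in two different nuisance functions.

\section{Efficiency and multiple robustness}

\subsection{The efficient influence function}

We follow \citet[\S25.3]{vdV98} and use the standard submodels
$\rmd\bbP_t=(1+tu)\,\rmd\bbP$, $t\downarrow0$, with bounded mean-zero scores
$u$, keeping those that stay in the model. A function
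$\varphi\in L_2(\bbP)$ is the EIF if it lies in the closed linear span of these
scores and $\tau(\bbP_t)=\tau+t\E(\varphi u)+o(t)$ along each submodel. Then
$\E(\varphi^2)$ is the asymptotic variance bound for regular estimators. An
asymptotically linear estimator with influence function $\varphi$ is regular
and attains it \citep[Theorem 25.20 and Lemma 25.23]{vdV98}. Define
\begin{align*}
\nu_1(y)&=\E\Big\{e(X)\int h(y,y')F_0(\rmd y'\mid X)\Big\},&
m_1(x)&=\E\{e(X)\mu(x,X)\},\\
\nu_0(y)&=\E\Big\{e(X)\int h(y',y)F_1(\rmd y'\mid X)\Big\},&
m_0(x)&=\E\{e(X)\mu(X,x)\}.
\end{align*}

\begin{theorem}[EIF]\label{thm:eif}
Suppose Assumptions \ref{a1}--\ref{a3} hold, and let
\[
\phi=W_1\{\nu_1(Y)-m_1(X)\}+W_0\{\nu_0(Y)-m_0(X)\}+\psi\,\{m_1(X)+m_0(X)\}.
\]
Provided its variance is finite, the EIF of $\tau$ is
\[
\varphi=\frac{(\phi-2N)-\tau\,(2\kappa\psi-2\kappa^2)}{\kappa^2}.
\]
\end{theorem}

For $s=10$, this is the formula of \citet{CL24}, who denote the two expressions
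in parentheses by $\varphi_{h,N}^{10}$ and $\varphi_D^{10}$. The proof applies
Lemma~\ref{lem:bias} to data from $\bbP_t$, with the nuisance functions of
$\bbP$ as working functions. These are wrong by $O(t)$, so the bias is
$O(t^2)$. What remains is the mean of a fixed kernel under $\bbP_t$, which is a
polynomial in $t$.

The inequality $p_1\ge p_0$ is often set aside in efficiency calculations
\citep[\S4]{JYD22}. Theorem~\ref{thm:eif} holds both in the unrestricted model
and in the model with this inequality, even where it binds.

\subsection{Multiply robust estimators}

Take working models $\pi_1(X;\alpha)$, $p_z(X;\beta)\in[0,1]$ and
$\mu(X_1,X_2;\gamma)$, with a finite-dimensional parameter
$\theta=(\alpha,\beta,\gamma)$ estimated by $\wh\theta$. Let $\E_n$ denote the
average over units and $\U_n$ the average over ordered pairs of distinct units,
so that $\U_nf=\U_ng$. The estimator is
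\[
\wh\tau_{\mathrm{tr}}=\U_ng(\wh\theta)\big/\{\E_n\psi(\wh\theta)\}^2 .
\]
We spell out the usual parametric regularity, which the statement in
\citet{CL24} leaves implicit.

\begin{condition}[Regular working models]\label{c2}
The estimator $\wh\theta$ has a probability limit $\theta^*$. On a ball around
$\theta^*$, the working functions are continuously differentiable in $\theta$,
with gradients bounded by a square-integrable function. Both $h(Y_1,Y_2)$ and
$\mu(X_1,X_2;\gamma^*)$ are square integrable.
\end{condition}

\begin{theorem}[Triple robustness and local efficiency]\label{thm:tr}
Suppose Assumptions \ref{a1}--\ref{a3} and Condition~\ref{c2} hold. Suppose
that, for some $\varepsilon>0$, the working probabilities at $\theta^*$ and at
$\wh\theta$ satisfy
\begin{equation}\label{eq:eps}
\min(\wt\pi_1,\ \wt\pi_0,\ \wt p_1,\ 1-\wt p_0)>\varepsilon
\quad\text{for all covariate values.}
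\end{equation}
\begin{itemize}
\item[(a)] If any two of the three working models are correct at $\theta^*$,
then $\wh\tau_{\mathrm{tr}}$ is consistent for $\tau$.
\item[(b)] If all three are correct and $\wh\theta-\theta^*=O_\bbP(n^{-1/2})$,
as for regular maximum likelihood estimators, then
$\wh\tau_{\mathrm{tr}}-\tau=\E_n\varphi+o_\bbP(n^{-1/2})$. Hence
$\wh\tau_{\mathrm{tr}}$ attains the efficiency bound.
\end{itemize}
\end{theorem}

Part (a) reflects the vanishing of \eqref{eq:bias} when only one nuisance
function is wrong. Part (b) holds because the projection of $f$ that gives the
EIF is also the one that linearizes the U-statistic.

\subsection{Debiased machine learning estimators}

We use the splitting scheme that \citet{CL24} adopt from \citet{ET22}. Divide
the units, independently of the data, into a fixed number of folds
$I_1,\dots,I_K$. Group the pairs $i<j$ into blocks $J_1,\dots,J_L$ according to
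the folds of their members. Fit all nuisance functions, giving $\wh\theta_l$,
on units that occur in no pair of $J_l$. Fit $(\pi_z,p_z)$, giving
$\wh\vartheta_k$, on units outside $I_k$. The estimator is
\[
\wh\tau_{\mathrm{dml}}=
\frac{\binom n2^{-1}\sum_l\sum_{(i,j)\in J_l}g(\calO_i,\calO_j;\wh\theta_l)}
{\{n^{-1}\sum_k\sum_{i\in I_k}\psi(\calO_i;\wh\vartheta_k)\}^2}.
\]
Here $\theta^*$ and $\vartheta^*$ denote the true functions. Expectations and
$L_2$ norms $\|\cdot\|$ hold the fitted functions fixed.

\begin{theorem}[Efficiency with cross-fitting]\label{thm:dml}
Suppose Assumptions \ref{a1}--\ref{a3} hold and, for all $l$, $k$ and $z$,
\begin{itemize}
\item[(a)] $\|g\|$ and $\|\psi_{D_z}\|$ are finite;
\item[(b)] $\|g(\wh\theta_l)-g\|$ and
$\|\psi_{D_z}(\wh\vartheta_k)-\psi_{D_z}\|$ are $o_\bbP(1)$;
\item[(c)] $\|\wh\theta_l-\theta^*\|$ and $\|\wh\vartheta_k-\vartheta^*\|$ are
$o_\bbP(n^{-1/4})$;
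\item[(d)] for a constant $C$, with probability tending to one,
\[
|\E g(\wh\theta_l)-N|\le C\|\wh\theta_l-\theta^*\|^2,\qquad
|\E\psi_{D_z}(\wh\vartheta_k)-\E p_z|\le C\|\wh\vartheta_k-\vartheta^*\|^2 .
\]
\end{itemize}
Then $\wh\tau_{\mathrm{dml}}-\tau=\E_n\varphi+o_\bbP(n^{-1/2})$. Hence
$\wh\tau_{\mathrm{dml}}$ is $n^{1/2}$-consistent, asymptotically normal and
efficient.
\end{theorem}

These conditions follow from those of \citet{CL24}, whose condition (d) also
contains a Donsker requirement. When $\mu$ is bounded and the true and fitted
probabilities satisfy \eqref{eq:eps}, our condition (d) is automatic, by
\eqref{eq:bound} in Section~\ref{s:tr}.

\section{Discussion}

The proof uses two features of the stratum: $e$ is affine in $(p_1,p_0)$, and
$w_zc_z=e$. The first makes $q-e$ a second-order error, and the second makes
$r_z-e$ a first-order error. Nonlinearity of $h$ adds no work, because $h$
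enters \eqref{eq:bias} only through $\mu$.

The argument starts from a known kernel, but it also explains its form. Split
$(e\otimes e)\mu$ into $(e\otimes e)(\mu-\wt\mu)$ and $(e\otimes e)\wt\mu$. The
first piece is already small, so plain weights can stand in for $e$. The second
is not small, so $e$ must be replaced by its debiased version $\psi$. This
gives \eqref{eq:f}. We have not addressed the sensitivity analyses or the
bootstrap procedure in \citet{CL24}.

\section*{Supplement: proofs}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs of Lemmas \ref{lem:id} and \ref{lem:bias}}

\paragraph{Lemma \ref{lem:id}.}
Assumption~\ref{a1} gives $p_z=\bbP\{D(z)=1\mid X\}$. By Assumption~\ref{a2},
$p_1\ge p_0$ and $e=\bbP(S=s\mid X)$. On the event $S_1=S_2=s$, the conditional
mean in Assumption~\ref{a3} equals
\[
\E[h\{Y_1(1),Y_2(0)\}\mid D_1(1)=d_1,D_2(0)=d_0,X_1,X_2],
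\]
which is $\mu$ by Assumption~\ref{a1}. This event has probability $e\otimes e$
given $(X_1,X_2)$, so $\tau=N/\kappa^2$.

For the converse, given $X$, draw $Z$ with probabilities $\pi_z$.
Independently, draw $S=10,00,11$ with probabilities $p_1-p_0$, $1-p_1$, $p_0$,
and then draw $Y(z)$ from the observed law of $Y$ in the cell $\{z,D(z),X\}$.
This reproduces the observed law and satisfies all three assumptions. \done

\paragraph{Lemma \ref{lem:bias}.}
The two units are independent given $(X_1,X_2)$, so
\[
\E(\wt f\mid X_1,X_2)=(r_1\otimes r_0)(\mu-\wt\mu)+(q\otimes q)\wt\mu .
\]
Subtracting $(e\otimes e)(\mu-\wt\mu)+(e\otimes e)\wt\mu$ gives
\eqref{eq:bias}. Also
$\E(\wt\psi_{D_z}\mid X)=\wt p_z+(\pi_z/\wt\pi_z)(p_z-\wt p_z)$, and
subtracting $p_z$ gives \eqref{eq:q}. \done

\section{Proof of Theorem \ref{thm:eif}}

Define $M$ as $\mu$ with $|h|$ in place of $h$, taking $M=\mu=0$ where
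$c_1\otimes c_0=0$. Steps 1--3 prove the theorem when $\E M<\infty$. This
covers every bounded contrast, and every contrast when $s=10$ and $p_1$ and
$1-p_0$ are bounded away from zero. Step 4 removes the restriction.

\paragraph{Step 1: freeze the nuisance functions.}
Let $\rmd\bbP_t=(1+tu)\,\rmd\bbP$, where $u$ is bounded with mean zero and
$|t|$ is small. A subscript $t$ marks quantities under $\bbP_t$. Each
conditional law under $\bbP_t$ has density
$(1+tu)/\{1+t\E(u\mid\cdot)\}=1+O(t)$ with respect to its counterpart under
$\bbP$. Hence, uniformly in the covariates,
\[
\pi_{z,t}/\pi_z=1+O(t),\quad p_{z,t}-p_z=O(t),\quad
w_zc_{z,t}=e\{1+O(t)\},\quad \mu_t-\mu=O(t)M,
\]
and $\bbP_t$ inherits Condition~\ref{c1}. Apply Lemma~\ref{lem:bias} to the law
$\bbP_t$, with working functions $(\pi_z,p_z,\mu)$. The display gives
$r_z-e_t=O(t)$, and \eqref{eq:q} gives $q-e_t=O(t^2)$. Since $|e_t|\le1$ and
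$|\mu|\le M$, both terms on the right of \eqref{eq:bias} are $O(t^2)M$. The
kernel $f$ is integrable, because $\E(W_z\mid X)=e$ and
$\E(|\psi_{D_z}-p_z|\mid X)=2p_z(1-p_z)$ are bounded. Integrating gives
\begin{equation}\label{eq:freeze}
N_t=\E_tf+O(t^2),\qquad \kappa_t=\E_t\psi+O(t^2),
\end{equation}
where $f$ and $\psi$ do not depend on $t$. In particular, $\E f=N$ and
$\E\psi=\kappa$.

\paragraph{Step 2: read off the linear term.}
Fix one argument of \eqref{eq:f} at $o=(x,z,d,y)$ and average over the other,
using $w_1c_1=w_0c_0=\E(\psi\mid X)=e$:
\begin{equation}\label{eq:proj}
\begin{aligned}
\E f(o,\calO)&=W_1(o)\{\nu_1(y)-m_1(x)\}+\psi(o)m_1(x),\\
\E f(\calO,o)&=W_0(o)\{\nu_0(y)-m_0(x)\}+\psi(o)m_0(x).
\end{aligned}
\end{equation}
These add up to $\phi(o)$, so $\E\phi=2N$ and $\E\varphi=0$. Since
$\E_tf=\E[f\,\{1+tu(\calO_1)\}\{1+tu(\calO_2)\}]$, equation \eqref{eq:freeze}
becomes
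\[
N_t=N+t\E(\phi u)+O(t^2),\qquad \kappa_t=\kappa+t\E(\psi u)+O(t^2).
\]
Therefore $N_t/\kappa_t^2=\tau+t\E(\varphi u)+O(t^2)$. Bounded mean-zero
functions are dense among the mean-zero functions in $L_2(\bbP)$, so $\varphi$
is the EIF in the unrestricted model.

\paragraph{Step 3: impose monotonicity.}
Consider the convex cone of bounded mean-zero $u$ with
$\inf_{D=Z}u\ge\sup_{D\ne Z}u$. For $t\ge0$, the factor $1+tu$ favors $D=1$ in
the treated arm and $D=0$ in the control arm. Thus
$p_{1,t}\ge p_1\ge p_0\ge p_{0,t}$. By Lemma~\ref{lem:id}, $\bbP_t$ stays in
the model and $\tau(\bbP_t)=N_t/\kappa_t^2$. The cone contains
$u_0=\one(D=Z)-\bbP(D=Z)$. For any bounded mean-zero $u$, it also contains
$u+2(\sup|u|)u_0$. It therefore spans all bounded mean-zero functions, and
$\varphi$ is again the EIF.

\paragraph{Step 4: remove the restriction $\E M<\infty$.}
Let $b=\min_z\bbP(D=d_z\mid Z=z,X)$. Condition~\ref{c1} makes $(b\otimes b)M$
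integrable. Since $p_1\ge p_0$, we have $e\le b$, and $\min(p_z,1-p_z)\le b$
for each $p_z$ that occurs in $e$. Passing to $\bbP_t$ multiplies both $p_z$
and $1-p_z$ by $1+O(t)$, so $p_{z,t}-p_z=O(t)b$ for these $z$. Consequently
\[
e_t=O(b),\qquad r_z-e_t=O(t)b,\qquad q-e_t=O(t^2)b,\qquad
\E(|\psi|\mid X)\le5b .
\]
The remainder in Step 1 is then $O(t^2)(b\otimes b)M$, and
$\E(|f|\mid X_1,X_2)$ is at most a constant times $(b\otimes b)M$. Thus
\eqref{eq:freeze} still holds, and Steps 2 and 3 are unchanged. \done

\begin{remark}
If $p_1>p_0$ almost surely, two-sided submodels can be used in Step 3. Take
$u=v-\E v$, where $v$ is bounded and vanishes on $\{p_1-p_0\le\delta\}$ for
some $\delta>0$. These scores are dense, and they preserve monotonicity for
small $t$ of either sign.
\end{remark}

\section{Proof of Theorem \ref{thm:tr}}\label{s:tr}

We use two classical facts about a fixed kernel $v(\calO_1,\calO_2)$. If $v$ is
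integrable, then $\U_nv\to\E v$ almost surely \citep[Theorem 5.4A]{S80}. If its
symmetrization is square integrable, then
$\U_nv-\E v=\E_n(\bar v-2\E v)+o_\bbP(n^{-1/2})$, where
$\bar v(o)=\E v(o,\calO)+\E v(\calO,o)$ \citep[Theorem 12.3]{vdV98}. By
\eqref{eq:proj}, $\bar f=\phi$. When $g$ and $\psi$ are square integrable, the
delta method therefore shows that
\begin{equation}\label{eq:oracle}
\wh N=\U_nf+o_\bbP(n^{-1/2}),\qquad \wh\kappa=\E_n\psi+o_\bbP(n^{-1/2})
\end{equation}
together imply $\wh N/\wh\kappa^2-\tau=\E_n\varphi+o_\bbP(n^{-1/2})$.

Below, $\theta$ ranges over the points of the ball in Condition~\ref{c2} that
satisfy \eqref{eq:eps}. These include $\theta^*$ and, with probability tending
to one, $\wh\theta$. Let $\Lambda\in L_2$ bound the gradients of the working
functions at both units, and let $C$ denote a generic constant. The kernel is
linear in $(h,\mu)$. Its coefficients are rational functions of the six
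probabilities $\pi_1(X_i)$, $p_z(X_i)$, and are bounded with bounded
derivatives on the convex set \eqref{eq:eps}. Hence $f(\theta^*)\in L_2$ and
\begin{equation}\label{eq:lip}
|f(\theta)-f(\theta^*)|\le G\,|\theta-\theta^*|,\qquad
G=C\Lambda\{1+|h|+|\mu(\gamma^*)|\}\in L_1 .
\end{equation}
Moreover, $f(\theta)$ has a gradient $\dot f$ at $\theta^*$, with
$|\dot f|\le G$. The same statements hold for $\psi(\calO_1;\theta)$, viewed as
a kernel.

\paragraph{Part (a).}
By \eqref{eq:lip} and the law of large numbers, $\U_nf(\wh\theta)$ and
$\E_n\psi(\wh\theta)$ converge in probability to $\E f(\theta^*)$ and
$\E\psi(\theta^*)$. If two models are correct, one of them is a probability
model, so $q=e$ by \eqref{eq:q}. In addition, either $\wt\mu=\mu$, or both
probability models are correct and $r_1=r_0=e$. Thus \eqref{eq:bias} vanishes,
and the two limits are $N$ and $\kappa$.

\paragraph{Part (b).}
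Now $f(\theta^*)=f$. Let $\Delta\le1$ be the largest absolute error among the
six working probabilities. Under \eqref{eq:eps}, at either unit,
$|r_z-e|=c_z|\wt w_z-w_z|\le C\Delta$ and $|q-e|\le C\Delta^2$. Using
$|\wt\mu|\le|\mu|+|\wt\mu-\mu|$ in \eqref{eq:bias}, we obtain
\begin{equation}\label{eq:bound}
|\E\wt f-N|\le C\,\E(\Delta|\wt\mu-\mu|+\Delta^2|\mu|),\qquad
|\E\wt\psi_{D_z}-\E p_z|\le C\,\E\Delta^2 .
\end{equation}
Both $\Delta$ and $|\wt\mu-\mu|$ are at most $\Lambda|\theta-\theta^*|$. The two
biases are therefore at most $C|\theta-\theta^*|\,\E(\Delta G)$, which is
$o(|\theta-\theta^*|)$ by dominated convergence.

For the centered part, put
\[
\rho_\delta=\sup_{0<|\theta-\theta^*|\le\delta}
\frac{|f(\theta)-f-\dot f^{\top}(\theta-\theta^*)|}{|\theta-\theta^*|}\le2G,
\]
which is measurable by continuity in $\theta$. Dominated convergence gives
$\E\rho_\delta\to0$ as $\delta\downarrow0$. For $|\theta-\theta^*|\le\delta$,
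\[
|(\U_n-\E)\{f(\theta)-f\}|
\le|\theta-\theta^*|\,\big[\,|(\U_n-\E)\dot f|+\U_n\rho_\delta+\E\rho_\delta\,\big].
\]
The bracket converges to $2\E\rho_\delta$, which is arbitrarily small. Adding
the bias, we find
$\U_nf(\wh\theta)-\U_nf=o_\bbP(1)|\wh\theta-\theta^*|=o_\bbP(n^{-1/2})$. The
same argument applies to $\psi$, so \eqref{eq:oracle} holds. \done

\section{Proof of Theorem \ref{thm:dml}}

We verify \eqref{eq:oracle} by the usual conditional variance argument for
sample splitting \citep{CCDDHNR18,ET22}. Fix $l$ and condition on the data used
to fit $\wh\theta_l$. Then $v=g(\wh\theta_l)-g$ is a fixed function, and the
units occurring in $J_l$ remain independent with law $\bbP$. Consider
\[
T_l=\binom n2^{-1}\sum_{(i,j)\in J_l}v(\calO_i,\calO_j).
\]
Its conditional mean is at most $|\E v|$ in absolute value, which is
$o_\bbP(n^{-1/2})$ by (c) and (d). Disjoint pairs are independent, and each pair
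meets at most $2n-3$ pairs, itself included. The conditional variance is thus
at most $(2n-3)\binom n2^{-1}\|v\|^2\le4\|v\|^2/n$, which is $o_\bbP(n^{-1})$
by (b). The conditional Chebyshev inequality and bounded convergence give
$T_l=o_\bbP(n^{-1/2})$. Summing over the finitely many blocks proves the first
relation in \eqref{eq:oracle}.

For the second, take $v=\psi(\wh\vartheta_k)-\psi$ and condition on the units
outside $I_k$. The sum $n^{-1}\sum_{i\in I_k}v(\calO_i)$ has mean at most
$|\E v|$ in absolute value and variance at most $\|v\|^2/n$, so it too is
$o_\bbP(n^{-1/2})$. Summing over folds gives \eqref{eq:oracle}, and (a) supplies
the required square integrability. \done

\end{document}
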